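\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\spn}[1]{\mathcal R(\mathcal A_{#1})}
\newcommand{\apx}{\operatorname{approx}}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Linear Convergence for\\
Federated Gradient Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sparse federated learning, several clients jointly fit a model that is
sparse in a given dictionary, without pooling their data. Jeong, Needell and
Qin introduced federated gradient matching pursuit (FedGradMP) for this task.
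Their main theorem states that it converges linearly, in mean square, to a
neighborhood of the solution. We give a short, self-contained proof of this
theorem with its original constants, for arbitrary dictionaries, stochastic
gradients and approximate projections. The usual support identification and
subspace estimation lemmas are both replaced by one comparison: the minimizer
computed by a client is at least as good as a projected gradient step. The same
comparison gives a smaller contraction factor and allows inexact local solves.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a common model on data that remain with the
clients who own them. In each round, the clients improve the current model
locally and a server averages the results \cite{fedavg}. When the model is high
dimensional and each client has few samples, it is natural to require sparsity.
Tong et al.\ \cite{tong} do so by hard thresholding in the standard basis.

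Jeong, Needell and Qin \cite{JNQ} treat sparsity in a general dictionary. In
their algorithm, FedGradMP, each client runs the stochastic gradient matching
pursuit (StoGradMP) of Nguyen, Needell and Woolf \cite{NNW}, a descendant of
CoSaMP \cite{cosamp}. Their main result \cite[Theorem~5]{JNQ} bounds the mean
squared error by a geometrically decaying term plus a residual caused by
gradient noise and client heterogeneity.

The proof in \cite{JNQ}, the only one we know of, follows the pattern of the
CoSaMP analysis. A long identification lemma \cite[Lemma~4]{JNQ} bounds the
distance from the solution to the subspace that a client selects. An estimation
lemma \cite[Lemma~3]{JNQ}, quoted from \cite{qin}, converts this distance into a
bound on the error of the minimizer over that subspace. We show that the
distance to the subspace need not be estimated at all.

\subsection{Contributions}

\begin{itemize}
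\item We prove \cite[Theorem~5]{JNQ} with the same rate and residual
(Theorem~\ref{thm:main}). One short estimate on objective values,
Lemma~\ref{lem:step}, replaces both the identification and the estimation
lemma. Exact and approximate projections are handled together, and no result
from the sparse recovery literature is assumed.

\item The proof justifies the stated constants at three places where the
derivation in \cite{JNQ} is incomplete; see Section~\ref{sec:compare}.

\item The same lemma gives a second bound, whose contraction factor is at most
$(3/5)^K$ times the original one, where $K$ is the number of local iterations
(Corollary~\ref{cor:rate}).
\end{itemize}

\subsection{Further related works}

Comparing a subspace minimizer with an explicit gradient step is a standard
device for deterministic fully corrective methods; see Shalev-Shwartz, Srebro
and Zhang \cite{SSZ}. Garg and Khandekar \cite{GK} analyze hard thresholding
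through objective values. Closest in spirit is the work of Jain, Tewari and Kar
\cite{JTK}, who study two-stage methods such as CoSaMP in this way, with full
gradients, coordinate sparsity and an enlarged sparsity level.

Several of our ingredients come from \cite{NNW} and \cite{JNQ}. The pruning
bound \eqref{eq:prune} and the projection inequality \eqref{eq:proj} appear in
\cite{NNW}, and we reprove them. A trial step along the projected gradient, and
Young's inequality with a parameter $\theta$ for the noise, both occur inside the
proof of \cite[Lemma~4]{JNQ}. There they serve to bound the distance to the
selected subspace. We use instead that the trial point is feasible for the
client's subproblem.

\subsection{Organization}

Section~\ref{sec:setup} fixes the problem and the hypotheses.
Section~\ref{sec:main} recalls the algorithm and proves the theorem.
Section~\ref{sec:disc} treats inexact solves and compares the two proofs, and
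Section~\ref{sec:con} concludes.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $[d]=\{1,\dots,d\}$. The dictionary
$\mathcal A=\{a_1,\dots,a_d\}$ consists of arbitrary nonzero vectors in $\R^n$,
called atoms. For $\Gamma\subseteq[d]$, let $\spn{\Gamma}$ be the span of the
atoms indexed by $\Gamma$, and let $P_\Gamma$ be the orthogonal projection onto
it. A vector is \emph{$\ell$-sparse} if it lies in some $\spn{\Gamma}$ with
$|\Gamma|\le\ell$. Results of \cite{JNQ} are numbered as in its arXiv version.

\section{Sparse Federated Learning}\label{sec:setup}

There are $N$ clients, with weights $p_i\ge0$ that sum to one. Client $i$ has
differentiable mini-batch losses $g_{i,1},\dots,g_{i,M}$ on $\R^n$. Given an
integer $\tau\ge1$, let $x^*$ solve
\begin{equation}\label{eq:problem}
\min_{x\ \tau\text{-sparse}}\ \sum_{i=1}^N p_if_i(x),
\qquad f_i=\frac1M\sum_{j=1}^M g_{i,j}.
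\end{equation}
The following hypotheses are those of \cite[Theorem~5]{JNQ}. They are imposed
for every client $i$.

\begin{assumption}[Restricted strong convexity]\label{as:rsc}
There is $\rho^-_{4\tau}(i)>0$ such that, for all $x\in\R^n$ and all
$4\tau$-sparse $z$,
\[
f_i(x+z)\ge f_i(x)+\inner{\nabla f_i(x),z}+\frac{\rho^-_{4\tau}(i)}2\|z\|^2 .
\]
\end{assumption}

\begin{assumption}[Restricted strong smoothness]\label{as:rss}
For $\ell\in\{\tau,4\tau\}$, all $j\in[M]$, all $x\in\R^n$ and all
$\ell$-sparse $z$,
\[
\|\nabla g_{i,j}(x+z)-\nabla g_{i,j}(x)\|\le\rho^+_\ell(i,j)\|z\| .
\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For every $\tau$-sparse $x$,
\[
\frac1M\sum_{j=1}^M\|\nabla g_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma_i^2 .
\]
\end{assumption}

The case $\ell=\tau$ of Assumption~\ref{as:rss} follows from the case
$\ell=4\tau$. It only names the possibly smaller constants that appear in the
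theorem. We abbreviate
\[
m_i=\rho^-_{4\tau}(i),\qquad
L_i=\frac1M\sum_{j=1}^M\rho^+_{4\tau}(i,j),\qquad
Q_i=\frac1M\sum_{j=1}^M\rho^+_{\tau}(i,j)^2 .
\]
Thus $L_i$ is the constant $\bar\rho^{+(i)}_{4\tau}$ of \cite{JNQ}.

For $\eta\ge1$, the approximate projection $\apx_\ell(w,\eta)$ returns a set
$\Gamma$ with $|\Gamma|\le\ell$ such that
\begin{equation}\label{eq:approx}
\|w-P_\Gamma w\|\le\eta\|w-y\|\qquad\text{for every $\ell$-sparse }y .
\end{equation}
We record some standard consequences of these definitions.

\begin{lem}\label{lem:basic}
For all $x\in\R^n$ and all $4\tau$-sparse $z$,
\begin{equation}\label{eq:descent}
\|\nabla f_i(x+z)-\nabla f_i(x)\|\le L_i\|z\|,\qquad
f_i(x+z)\le f_i(x)+\inner{\nabla f_i(x),z}+\frac{L_i}2\|z\|^2 .
\end{equation}
Moreover, $m_i\le L_i$ and $m_i^2\le Q_i$. If $\Lambda=\apx_\tau(w,\eta)$, then
\begin{equation}\label{eq:prune}
\|P_\Lambda w-x^*\|\le(1+\eta)\|w-x^*\| .
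\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:descent}, average Assumption~\ref{as:rss} over $j$ and then
integrate along the segment from $x$ to $x+z$. Taking $z$ to be an atom and
comparing with Assumption~\ref{as:rsc} gives $m_i\le L_i$. The same argument at
level $\tau$ gives $m_i\le\frac1M\sum_j\rho^+_\tau(i,j)\le\sqrt{Q_i}$. Finally,
\eqref{eq:prune} follows from \eqref{eq:approx} with $y=x^*$ and the triangle
inequality.
\end{proof}

\section{Federated Gradient Matching Pursuit}\label{sec:main}

Algorithm~\ref{alg} is the method of \cite{JNQ}. The set $\Lambda$ always
supports the client's current iterate. This is how the method is described and
analyzed in \cite{JNQ}, although the pseudocode there leaves the reset of
$\Lambda$ at the start of a round implicit. Each subproblem has a unique
solution, because $|\Gamma\cup\Lambda|\le3\tau$ and so $f_i$ is strongly convex
on $\spn{\Gamma\cup\Lambda}$.

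\begin{algorithm}
\caption{FedGradMP \cite{JNQ}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $K\ge1$; $\eta_1,\eta_2,\eta_3\ge1$;
$x_0\in\spn{\Lambda_0}$ with $|\Lambda_0|\le\tau$
(for example $x_0=0$, $\Lambda_0=\emptyset$).
\For{$t=0,1,\dots$}
  \For{each client $i\in[N]$}
    \State $x^{(i)}_{t,1}=x_t$, \quad $\Lambda=\Lambda_t$
    \For{$k=1,\dots,K$}
      \State Draw $j\in[M]$ uniformly, independently of the past
      \State $r=\nabla g_{i,j}(x^{(i)}_{t,k})$, \quad
             $\Gamma=\apx_{2\tau}(r,\eta_1)$
      \State $b=\operatorname{argmin}\{f_i(y):y\in\spn{\Gamma\cup\Lambda}\}$
      \State $\Lambda=\apx_\tau(b,\eta_2)$, \quad $x^{(i)}_{t,k+1}=P_\Lambda b$
    \EndFor
  \EndFor
  \State $w_t=\sum_ip_ix^{(i)}_{t,K+1}$, \quad
         $\Lambda_{t+1}=\apx_\tau(w_t,\eta_3)$, \quad
         $x_{t+1}=P_{\Lambda_{t+1}}w_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Linear Convergence of FedGradMP}

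Fix $\theta>0$. To treat exact and approximate projections together, put
\[
s=\frac{\sqrt{\eta_1^2-1}}{\eta_1}\in[0,1),\qquad
G_i=\begin{cases}
\|\nabla f_i(x^*)\| & \text{if }\eta_1>1,\\[2pt]
\max_{|\Omega|\le4\tau}\|P_\Omega\nabla f_i(x^*)\| & \text{if }\eta_1=1 .
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:G}
s\|\nabla f_i(x^*)\|^2=sG_i^2,\qquad
|\inner{\nabla f_i(x^*),y}|\le G_i\|y\|\quad\text{for every $4\tau$-sparse }y .
\end{equation}
The next lemma is the only estimate we need for the local subproblem.

\begin{lem}\label{lem:step}
Suppose that client $i$ performs one local iteration from a fixed point
$x\in\spn{\Lambda}$, where $|\Lambda|\le\tau$. Then the minimizer $b$ satisfies
\[
\E\|b-x^*\|^2\le\frac6{5m_i}\left(\alpha_i\|x-x^*\|^2+\xi_i\right),
\]
where
\[
\alpha_i=\frac{L_i+\theta^{-2}}{\eta_1^2}-m_i+s(2L_i^2+1),\qquad
\xi_i=\Big(\frac6{m_i}+2s\Big)G_i^2+(\theta^2+s)\sigma_i^2 .
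\]
\end{lem}

\begin{proof}
We drop the index $i$ and set $\lambda=L+\theta^{-2}$, $\Delta=x-x^*$ and
$z=-P_\Gamma r/\lambda$. The point $x+z$ lies in $\spn{\Gamma\cup\Lambda}$, so
$f(b)\le f(x+z)$. By \eqref{eq:descent} and Young's inequality,
\begin{align}
f(b)&\le f(x)+\inner{r,z}+\inner{\nabla f(x)-r,z}+\frac L2\|z\|^2\notag\\
&\le f(x)+\inner{r,z}+\frac\lambda2\|z\|^2
   +\frac{\theta^2}2\|r-\nabla f(x)\|^2\notag\\
&=f(x)-\frac{\|P_\Gamma r\|^2}{2\lambda}
   +\frac{\theta^2}2\|r-\nabla f(x)\|^2 .\label{eq:A}
\end{align}

Choose $R$ with $|R|\le2\tau$ and $\Delta\in\spn{R}$. Squaring
\eqref{eq:approx} with $w=r$ and $y=P_Rr$ gives
$\|r\|^2-\|P_\Gamma r\|^2\le\eta_1^2(\|r\|^2-\|P_Rr\|^2)$, that is,
\begin{equation}\label{eq:proj}
\|P_Rr\|^2\le\eta_1^{-2}\|P_\Gamma r\|^2+s^2\|r\|^2 .
\end{equation}
Since $\inner{r,\Delta}=\inner{P_Rr,\Delta}$, it follows that
\begin{equation}\label{eq:B}
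\inner{r,\Delta}
\le\Big(\frac{\|P_\Gamma r\|}{\eta_1}+s\|r\|\Big)\|\Delta\|
\le\frac{\|P_\Gamma r\|^2}{2\lambda}+\frac{\lambda}{2\eta_1^2}\|\Delta\|^2
  +\frac s2\left(\|r\|^2+\|\Delta\|^2\right).
\end{equation}

Add \eqref{eq:A} and \eqref{eq:B}, so that $\|P_\Gamma r\|^2$ cancels, and take
expectations. We have $\E r=\nabla f(x)$, and Assumption~\ref{as:rsc} gives
$f(x)-\inner{\nabla f(x),\Delta}\le f(x^*)-\frac m2\|\Delta\|^2$. With
Assumption~\ref{as:var}, this yields
\begin{align}
2\,\E[f(b)-f(x^*)]
&\le\Big(\frac\lambda{\eta_1^2}-m+s\Big)\|\Delta\|^2
   +\theta^2\sigma^2+s\,\E\|r\|^2\notag\\
&\le\alpha\|\Delta\|^2+2sG^2+(\theta^2+s)\sigma^2 .\label{eq:C}
\end{align}
The last line uses \eqref{eq:G} and
$\E\|r\|^2\le\sigma^2+\|\nabla f(x)\|^2
\le\sigma^2+2L^2\|\Delta\|^2+2\|\nabla f(x^*)\|^2$.

Finally, $b-x^*$ is $4\tau$-sparse. Hence Assumption~\ref{as:rsc},
\eqref{eq:G} and Young's inequality give
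\[
2[f(b)-f(x^*)]\ge m\|b-x^*\|^2-2G\|b-x^*\|
\ge\frac{5m}6\|b-x^*\|^2-\frac{6G^2}m .
\]
Together with \eqref{eq:C}, this proves the lemma.
\end{proof}

We now state the theorem of Jeong, Needell and Qin in this notation.

\begin{thm}[{\cite[Theorem~5]{JNQ}}]\label{thm:main}
Let Assumptions~\ref{as:rsc}--\ref{as:var} hold with $L_i<2m_i$ for all $i$, and
let $\theta>0$. Define
\begin{gather*}
\beta_1(i)=\frac{L_i}{2m_i-L_i},\qquad
\beta_2(i)=2\,\frac{L_i+\theta^{-2}-\eta_1^2m_i}{\eta_1^2m_i}
  +\frac{2s}{m_i}(3Q_i+1),\\
\mu_i=(1+\eta_2)^2\beta_1(i)\beta_2(i),\qquad
\kappa=(2\eta_3^2+2)\sum_{i=1}^Np_i\mu_i^K,\\
u_i=\frac{8\beta_1(i)}{m_i^2}+\frac4{L_i(2m_i-L_i)}+\frac{6s\beta_1(i)}{m_i},
\qquad
v_i=\frac{\beta_1(i)}{m_i}(2\theta^2+6s)+\frac4{L_i(2m_i-L_i)},\\
\nu=(1+\eta_2)^2\Big[\big(\max_iu_i\big)\sum_{i=1}^Np_iG_i^2
  +\sum_{i=1}^Np_iv_i\sigma_i^2\Big].
\end{gather*}
If $\kappa<1$, then for every $t\ge0$ the iterates of Algorithm~\ref{alg}
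satisfy
\[
\E\|x_{t+1}-x^*\|^2\le\kappa^{t+1}\|x_0-x^*\|^2
+\frac{(2\eta_3^2+2)\nu}{1-\kappa}\sum_{i=1}^Np_i\frac{1-\mu_i^K}{1-\mu_i},
\]
where the last fraction means $K$ if $\mu_i=1$.
\end{thm}

\begin{rem}[Agreement with the original statement]
If $\eta_1>1$, then $\sum_ip_iG_i^2$ is the heterogeneity parameter $\zeta_*^2$
of \cite{JNQ}. If $\eta_1=1$, then $s=0$. Our formula for $\nu$ therefore
reproduces both cases of the original one. As in \cite{JNQ}, individual clients
may have $\mu_i>1$.
\end{rem}

\begin{rem}[The two sign conditions]
The conditions $L_i<2m_i$ and $\kappa<1$ make the denominators $2m_i-L_i$ and
$1-\kappa$ positive. The first is tacit in \cite{JNQ}, and the second is given
in a remark after the theorem there. Neither can be omitted. To see this, take
the standard basis, $N=M=K=\theta=\eta_1=\eta_2=\eta_3=1$,
$f_1(x)=\frac12\|x-x^*\|^2$, $m_1=1$ and $x_0=0$. The claimed bound is negative
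at $t=0$ if $L_1=3$, $\sigma_1=0$ and $x^*\ne0$. It is also negative if
$L_1=\sigma_1=1$ and $x^*=0$, in which case $\kappa=32$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first compare the constants of Lemma~\ref{lem:step} with those of the
theorem, again dropping $i$. Recall that $m\le L$ and $m^2\le Q$. Since
$0<L(2m-L)\le m^2$, we have $\beta_1\ge L^2/m^2\ge1$, and hence
\[
u\ge\frac{12}{m^2}+\frac{4s}m,\qquad v\ge\frac{2(\theta^2+s)}m .
\]
Put $c=(L+\theta^{-2})/\eta_1^2-m+s(m^2+1)$. Because
$\eta_1^{-2}=1-s^2\ge1-s$, we have $c\ge s(m^2-m+1)\ge0$. Therefore
\[
\frac m2\beta_1\beta_2\ge\beta_1(c+2sm^2)\ge c+2sL^2\ge\alpha\ge c\ge0 .
\]
Let $\nu_i=(1+\eta_2)^2(u_iG_i^2+v_i\sigma_i^2)$, so that
$\sum_ip_i\nu_i\le\nu$. Apply Lemma~\ref{lem:step} conditionally on the past,
together with \eqref{eq:prune}. By the comparisons above,
\begin{equation}\label{eq:local}
\E\|x^{(i)}_{t,k+1}-x^*\|^2
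\le\frac35\left(\mu_i\,\E\|x^{(i)}_{t,k}-x^*\|^2+\nu_i\right).
\end{equation}

Write $\varepsilon_t=\E\|x_t-x^*\|^2$, $S_i=\sum_{k=0}^{K-1}\mu_i^k$ and
$S=\sum_ip_iS_i$. Iterating \eqref{eq:local} gives
\[
\E\|x^{(i)}_{t,K+1}-x^*\|^2
\le\Big(\frac35\Big)^K\mu_i^K\varepsilon_t
  +\nu_i\sum_{k=0}^{K-1}\Big(\frac35\Big)^{k+1}\mu_i^k
\le\frac35\left(\mu_i^K\varepsilon_t+\nu_i\right)+\frac9{25}\,\nu_i(S_i-1).
\]
Now use the triangle inequality in $L^2$, followed by the Cauchy--Schwarz
inequality with weights $p_i$:
\begin{align*}
\left(\E\|w_t-x^*\|^2\right)^{1/2}
&\le\sqrt{\frac35}\sum_ip_i\sqrt{\mu_i^K\varepsilon_t+\nu_i}
  +\frac35\sum_ip_i\sqrt{\nu_i}\sqrt{S_i-1}\\
&\le\sqrt{\frac35}\Big(\varepsilon_t\sum_ip_i\mu_i^K+\nu\Big)^{1/2}
  +\frac35\big(\nu(S-1)\big)^{1/2}.
\end{align*}
Since $\frac35+\frac9{25}<1$, the Cauchy--Schwarz inequality in $\R^2$ gives
$\E\|w_t-x^*\|^2\le\varepsilon_t\sum_ip_i\mu_i^K+\nu S$. By \eqref{eq:prune} and
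$(1+\eta_3)^2\le2\eta_3^2+2$, we conclude that
\[
\varepsilon_{t+1}\le\kappa\,\varepsilon_t+(2\eta_3^2+2)\,\nu S .
\]
As $0\le\kappa<1$, iterating in $t$ completes the proof.
\end{proof}

If one does not need to match the original constants, Lemma~\ref{lem:step} can
be used directly. The factor $\beta_1(i)$ and the condition $L_i<2m_i$ then
disappear.

\begin{cor}\label{cor:rate}
Let Assumptions~\ref{as:rsc}--\ref{as:var} hold. Put
$\gamma_i=6(1+\eta_2)^2/(5m_i)$ and
$\tilde\kappa=(1+\eta_3)^2\sum_ip_i(\gamma_i\alpha_i)^K$. If $\tilde\kappa<1$,
then
\[
\E\|x_{t+1}-x^*\|^2\le\tilde\kappa^{t+1}\|x_0-x^*\|^2
+\frac{(1+\eta_3)^2}{1-\tilde\kappa}
\sum_{i=1}^Np_i\gamma_i\xi_i\sum_{k=0}^{K-1}(\gamma_i\alpha_i)^k .
\]
If $L_i<2m_i$ for all $i$, then $\tilde\kappa\le(3/5)^K\kappa$.
\end{cor}

\begin{proof}
The inequality $\alpha_i\ge0$ above used only $m_i\le L_i$. By
Lemma~\ref{lem:step} and \eqref{eq:prune}, a local iteration turns a mean squared
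error $e$ into at most $\gamma_i(\alpha_ie+\xi_i)$. By \eqref{eq:prune} and
convexity,
$\varepsilon_{t+1}\le(1+\eta_3)^2\sum_ip_i\E\|x^{(i)}_{t,K+1}-x^*\|^2$. Iterate in
$k$ and then in $t$. The last claim follows from
$\gamma_i\alpha_i\le\frac35\mu_i$, which was shown above.
\end{proof}

\section{Discussion and Extensions}\label{sec:disc}

\subsection{Inexact FedGradMP}

The optimality of $b$ was used only through $f_i(b)\le f_i(x+z)$. Suppose that a
client instead returns a point of $\spn{\Gamma\cup\Lambda}$ whose objective value
is within $\delta$ of the minimum. Then \eqref{eq:A} gains the term $\delta$, and
Lemma~\ref{lem:step} holds with $\xi_i+2\delta$ in place of $\xi_i$.
Theorem~\ref{thm:main} therefore remains true with the same $\kappa$ and with
$\nu$ replaced by $\nu+4(1+\eta_2)^2\delta\sum_ip_i/m_i$.

\subsection{Comparison with the original argument}\label{sec:compare}

Three features of the stated constants are not fully accounted for by the
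derivation in \cite{JNQ}. The proof above shows that all three are correct.

\begin{enumerate}
\item \emph{The product form of the residual.} In \cite{JNQ}, the local
recursion is averaged over the clients and then iterated, although each
iteration changes the weights. Iterating for each client and applying Jensen's
inequality gives $\sum_ip_i\nu_iS_i$, which can exceed $\nu S$. We obtain the
product by averaging in $L^2$. The factor $3/5$ in \eqref{eq:local} pays for the
resulting cross term.

\item \emph{The factor $\eta_1^{-2}$ in $\beta_2(i)$.} This factor appears in the
last display of the proof of \cite[Lemma~4]{JNQ}, but not in the estimate that
precedes it. Here it comes from \eqref{eq:proj}.

\item \emph{The sparsity level in $Q_i$.} The same proof applies the constants
$\rho^+_\tau(i,j)$ to $x-x^*$, which is only known to be $2\tau$-sparse. We use
smoothness at level $4\tau$, and need only $Q_i\ge m_i^2$.
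\end{enumerate}

\section{Conclusion}\label{sec:con}

A FedGradMP client minimizes over a subspace that contains a projected gradient
step. Restricted smoothness bounds the objective value at that step, and
restricted convexity turns this into a bound on the distance to the solution.
Combined with the triangle and Cauchy--Schwarz inequalities, this proves the
convergence theorem of \cite{JNQ} with its stated constants, without any analysis
of support identification.

\end{document}
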